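# Uniform Expansions of Weighted Residual Sums: A Sharp Smoothness–Entropy Frontier over All Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Escanciano, Jacho-Chávez and Lewbel approximate a weighted sum of kernel residuals by an infeasible sum of true errors, uniformly over a class of $d$-dimensional regressors with sup-norm entropy exponent $v<1$. We find the exact range of exponents for which some statistic is guaranteed to have this property. We assume bounded outcomes, bounded weights with bracketing exponent below two, regressor densities bounded above and away from zero on a cube, and conditional means that have Hölder smoothness $r>1$ and are Lipschitz in the choice of regressor. Below an explicit value $v^*(r,d)$ we construct such a statistic. At and above it we construct a class on which every statistic fails under some fixed distribution. For $r=2$ and $d\le 3$ the frontier is $1+\sqrt3$. It jumps at $r=d/2$, and it equals $\min\{4r-d,2\}$ for $d/4<r\le d/2$. For $r>d/2$ and $v\ge v^*$ we also obtain the exact worst-case order of the smallest attainable remainder.

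**Keywords:** Generated regressors; Nonparametric residuals; Minimax lower bounds; Metric entropy; Expected conditional covariance.

**JEL classification:** C13; C14

## 1 Introduction

This paper determines how large a class of conditioning variables can be before residuals cease to be interchangeable with regression errors. Let $\{Y_i,X_i\}_{i=1}^n$ be an independent and identically distributed (iid) sample. For a $d$-dimensional function $W$ and a weight $\phi$, put $W_i:=W(X_i)$ and

$$\Delta_n(W,\phi):=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-E[Y_i|W_i]\}\{\phi(X_i)-E[\phi(X_i)|W_i]\}.\tag{1}$$

Theorem 2.1 of Escanciano, Jacho-Chávez and Lewbel (2012), henceforth EJL, states that a trimmed and weighted sum of Nadaraya–Watson residuals equals $\Delta_n(W,\phi)+o_P(1)$, uniformly over $W\in\mathcal W$ and $\phi\in\Phi$. Uniformity in $W$ is what allows them to insert a regressor generated from the same sample. They require $\log N(\varepsilon,\mathcal W,\|\cdot\|_\infty)\le C\varepsilon^{-v}$ with $v<1$.

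We ask how far this requirement can be relaxed when the kernel statistic may be replaced by any function of the data. We work with bounded outcomes, regressor densities bounded above and away from zero, and EJL's entropy condition on the weights. The conditional means have smoothness $r>1$ and are Lipschitz in $W$. Under these conditions, our main result is that every class with exponent $v$ admits a uniform expansion if and only if $v<v^*(r,d)$, where

$$v^*(r,d):=\begin{cases}0,& r\le d/4,\\[2pt] \min\{4r-d,\ 2\},& d/4<r\le d/2,\\[2pt] \min\left\{\dfrac{4r+2d}{d+2},\ \dfrac2r\left(r-1+\sqrt{r^2-r+1}\right)\right\},& r>d/2.\end{cases}\tag{2}$$

For twice differentiable conditional means, the frontier is $1+\sqrt3$ when $d\le3$, two when $4\le d\le6$, one when $d=7$, and zero when $d\ge8$.

The result has three notable features. First, for $v<2$ the condition reads $d+v<4r$, so entropy acts exactly like additional dimensions. Second, the expansion extends past the Donsker boundary $v=2$ precisely when $r>d/2$, and the frontier is discontinuous there. Third, the negative half concerns a single distribution that does not change with $n$. It therefore excludes even a pointwise statement like EJL's, for any choice of bandwidth, trimming, sample splitting or bias correction.

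Sufficient conditions for expansions of this type go back to Andrews (1994) and Chen, Linton and van Keilegom (2003). Song (2008) studies series estimators uniformly over conditioning variables. Mammen, Rothe and Schienle (2012, 2016) study local polynomial estimators over shrinking classes of generated regressors with entropy exponents of at most two. These results concern particular estimators. Cross-fitting the first stage, as in Escanciano and Pérez-Izquierdo (2023), avoids entropy conditions, but it handles one estimated regressor and does not approximate the process (1). Wu, Bonvini, Kennedy, Brand and Xie (2026) give upper bounds for the related problem of estimating the regression function itself. We know of no earlier lower bound for approximating (1) that involves the size of $\mathcal W$.

The closest sharp results concern a single, known $W$, for which $n^{-1/2}\Delta_n$ has as its mean the expected conditional covariance. Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), building on work that starts with Bickel and Ritov (1988), show that root-$n$ estimation fails for $r<d/4$. It is achieved for $r>d/4$ by Liu, Mukherjee, Newey and Robins (2017), Newey and Robins (2018), and McClean, Balakrishnan, Kennedy and Wasserman (2024). That threshold is the endpoint $v=0$ of (2).

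Section 2 states the frontier and describes statistics that attain it. Section 3 gives the examples showing that it cannot be passed, and Section 4 concludes. Proofs are in Appendices A and B.

## 2 The Frontier

Let $X$ take values in $\mathcal X\subset\mathbb R^p$, and put $\mathcal I:=[0,1]^d$. Let $\mathcal W$ and $\Phi$ be classes of measurable maps from $\mathcal X$ into $\mathcal I$ and $[-1,1]$, respectively. We take both to be countable to avoid measurability questions. Write $\alpha=(W,\phi)\in\mathcal A:=\mathcal W\times\Phi$, and let $\|\cdot\|_{\mathcal A}$ denote the supremum norm over $\mathcal A$. For a response $R\in\mathcal R:=\{Y\}\cup\Phi$, set
$$m_{R,W}(w):=E[R\,|\,W(X)=w].$$

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L_2(P)$ norm and the supremum norm over arguments and coordinates. Covering and bracketing numbers are denoted by $N$ and $N_{[\cdot]}$. With $\underline r$ the largest integer strictly below $r$, the ball $C^r_L$ consists of the functions on $\mathcal I$ whose derivatives up to order $\underline r$ are bounded by $L$, those of order $\underline r$ being $(r-\underline r)$-Hölder with constant $L$.

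Fix $r>1$, $v>0$, $v_\phi\in(0,2)$ and $L\ge1$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on these constants and $d$.

**Assumption 1** *The observations are iid and $|Y|\le1$.*

**Assumption 2** *$\log N(\varepsilon,\mathcal W,\|\cdot\|_\infty)\le L\varepsilon^{-v}$ for $0<\varepsilon\le1$.*

**Assumption 3** *For each $W\in\mathcal W$, the variable $W(X)$ has a density on $\mathcal I$ with values in $[1/L,L]$.*

**Assumption 4** *For all $R\in\mathcal R$ and $W,W'\in\mathcal W$: (i) $m_{R,W}\in C^r_L$; and (ii) $\|m_{R,W}-m_{R,W'}\|_\infty\le L\|W-W'\|_\infty$.*

**Assumption 5** *$\log N_{[\cdot]}(\varepsilon,\Phi,\|\cdot\|_2)\le L\varepsilon^{-v_\phi}$ for $0<\varepsilon\le1$.*

Assumption 2 is EJL's Assumption 2 with a free exponent, and Assumption 5 is their Assumption 8. For $R=Y$, Assumption 4 corresponds to their Assumptions 3 and 6(i). For $R=\phi$, it records the two properties that they derive from a condition on the density of $X$ given $W$; see their Lemma A.2 and the proof of their Theorem 2.1.

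Assumptions 1 and 3 exclude the unbounded outcomes and vanishing densities that EJL allow. In exchange, we need no smoothness of the density and no high-level condition on an estimator, such as their Assumption 6(ii).

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1 and 3–5. A *statistic* $T_n(\alpha)$ is any measurable function of the sample. It may depend on the two classes and on all the constants, but not on $P$. Define $D:=\max\{2r+d,\ rv+2\}$ and

$$\gamma_1:=\frac12-\frac{4r}{4r+d+v},\qquad \gamma_2:=\frac12-\max\Big\{\frac1v,\frac rd\Big\},\qquad \gamma_3:=\frac12-\frac1v-\frac{r-1}{D}.$$

Informally, these exponents measure three obstructions.

1. A signal of height $h^r$ on $h^{-d}$ cubes may be visible through only one of about $\exp(h^{-v})$ regressors. It can go undetected while shifting $\Delta_n$ by $n^{\gamma_1}$.
2. With about one observation per cube, the choice of $W$ can switch the sign of a separate unknown bump in each cube. This shifts $\Delta_n$ by $n^{\gamma_2}$.
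3. The class can move each $W_i$ by $n^{-1/v}$ in a direction of its own. The process (1) responds through the slope of the regression, which can be learned uniformly in $W$ only to accuracy $n^{-(r-1)/D}$. This leaves an error of order $n^{\gamma_3}$.

The next theorem shows that there is no further obstruction.

**Theorem 2.1** *Let $r>1$, $d\ge1$ and $v>0$.*

*(i) If $v<v^*(r,d)$, then for every $\mathcal W$ satisfying Assumption 2 and every $\Phi$ there is a statistic such that $\|T_n-\Delta_n\|_{\mathcal A}=O_P(n^{-c})$ for some $c>0$, uniformly over $P\in\mathcal P$.*

*(ii) If $v\ge v^*(r,d)$ and $L\ge L_0(r,d,v)$, there are a class $\mathcal W$ satisfying Assumption 2 and a singleton $\Phi$ with the following property. For every sequence of statistics there is a fixed $P\in\mathcal P$ under which $\|T_n-\Delta_n\|_{\mathcal A}$ does not converge to zero in probability.*

**Remark 2.1** *EJL take $r$ to be an integer with $r\ge2$ and $r>d/2$. The second term in the last line of (2) is then the minimum. It equals about $2.73$, $3.10$ and $3.30$ for $r=2,3,4$.*

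**Remark 2.2** *For $v<2$, the summands in (1) have bracketing entropy $\lesssim\varepsilon^{-v}+\varepsilon^{-v_\phi}$, so they form a Donsker class. If also $d+v<4r$, then $n^{-1/2}T_n$ is a root-$n$ consistent, asymptotically Gaussian estimator of the whole map $\Psi(W,\phi):=E[\operatorname{cov}(Y,\phi|W)]$. For $v\ge2$ the process (1) need not be tight after centering, and we claim only the equivalence.*

### 2.1 Statistics That Attain the Frontier

Let $\mathcal V\subset\mathcal W$ be a $\delta_n$-net with $\log|\mathcal V|\lesssim\delta_n^{-v}$, and let $V=V(W)$ be a point of $\mathcal V$ nearest to $W$. Both of our statistics have the double residual form of Robinson (1988),

$$T_n(W,\phi):=\frac1{\sqrt n}\sum_{i=1}^n\{Y_i-\widehat m_{Y,V}(W_i)\}\{\phi(X_i)-\widehat m_{\phi,V}(W_i)\}.\tag{3}$$

The regressions are fitted on the rounded regressor $V$ and evaluated at the unrounded $W$. Rounding limits overfitting, a familiar remedy for very large classes (Birgé and Massart, 1993). Evaluating at $W$ makes the resulting bias of second order.

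Suppose first that $r>d/2$. Take $\delta_n:=n^{-r/D}$, and let $\widehat m_{R,V}$ minimize $\sum_i\{R_i-g(V_i)\}^2$ over the compact convex set $g\in C^r_L$.

**Theorem 2.2** *Let Assumptions 1–5 hold with $r>d/2$, and suppose that*
$$v>2,\qquad D>3r,\qquad (r+1)v>2r+d.\tag{4}$$
*Then $\|T_n-\Delta_n\|_{\mathcal A}=O_P(n^{\gamma_3})$ uniformly over $\mathcal P$. Condition (4) holds for all $v\ge v_0$, for some $v_0<v^*(r,d)$.*

For $r\le d/2$ the regressions cannot be estimated faster than $n^{-1/4}$. Following Newey and Robins (2018), we undersmooth them and fit them on separate subsamples. We also replace the inverse Gram matrix by gradient steps on fresh batches, a variant of the series expansions used by Liu et al. (2017).

Put $1/h:=\lceil n^{\nu}\rceil$, with $\nu$ specified below, and
$$\rho:=(nh^d)^{-1/2},\qquad \Lambda:=1+\rho/h,\qquad \delta_n:=h^r/\Lambda,\qquad \varepsilon_n:=n^{-1/4}\log n,\qquad J:=\lceil\log^2n\rceil.$$
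Let $B=(B_l)_l$ be the vector of tensor product B-splines of degree $\lceil r\rceil$ on $\mathcal I$ with mesh $h$.

Split the sample into two halves. The terms of (3) in each half use estimates from the other half, which is cut into $4J+1$ batches of equal size, ignoring leftovers.

1. Batch zero selects a maximal subset $\Phi_0\subset\Phi$ that is $\varepsilon_n$-separated in its empirical $L_2$ norm. Let $\phi^\circ$ be a point of $\Phi_0$ nearest to $\phi$ in that norm, and put $Y^\circ:=Y$.
2. Assign $2J$ batches to $Y$ and the other $2J$ to $\Phi_0$. With $P_k$ the empirical measure of the $k$-th batch assigned to $R$, set $\widehat\beta_0:=0$, $\lambda:=1/(2L)$ and
$$\widehat\beta_k:=\widehat\beta_{k-1}+\lambda h^{-d}P_k\big[B(V)\{R^\circ-B(V)^\top\widehat\beta_{k-1}\}\big].\tag{5}$$
3. Use $\widehat m_{R,V}:=B^\top\widehat\beta_{2J}$ in (3).

**Theorem 2.3** *Let Assumptions 1–5 hold with $r\le d/2$ and $v<\min\{4r-d,2\}$. If $\nu>1/(4r)$ is sufficiently close to $1/(4r)$, then $\|T_n-\Delta_n\|_{\mathcal A}=O_P(n^{-c})$ for some $c>0$, uniformly over $\mathcal P$.*

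## 3 Example: A Binary Outcome with a Perturbed Regressor

Let $U$ be uniform on $[0,1)^d$, and let $Z$ and $Z'$ be uniform on $[0,1)$. Let $(\zeta_k,\zeta_k')_{k\ge1}$ be fair signs, stored as the binary digits of one more uniform variable. All of these are independent. The vector $X\in\mathbb R^{d+4}$ consists of these variables and a further sign $S$. The only weight is $\phi(X)=S$, and $Y\in\{-1,1\}$.

The construction has levels $k\ge k_0$, and level $k$ is aimed at sample sizes $2^k\le n<2^{k+1}$. Each level has parameters $h,a,\theta,\theta'$ and $K$, given below, whose dependence on $k$ we suppress.

Divide $[0,1)^d$ into $M=h^{-d}$ cubes. Let $j(u)$ be the cube containing $u$, and let $x(u)\in[0,1)^d$ be the rescaled position of $u$ in that cube. We use three sets of $\pm1$-valued functions:

- $\mathcal S_u$ consists of the functions $s(j,z)$ that depend only on the cube $j$.
- $\mathcal S_z$ consists of those that depend only on which of $K$ equal intervals contains $z$.
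- $\mathcal T$ consists of the functions $t(z')$ that are constant on each of $2^k$ equal intervals.

**The regressors.** For $s$ in a set $\mathcal S$ and $t\in\mathcal T$, obtain $W_{s,t}(X)$ from $U$ by replacing its first local coordinate $x_1(U)$ with
$$\operatorname{dist}\big(x_1(U)+\zeta_k\theta\, s(j(U),Z)+\zeta_k'\theta'\,t(Z'),\ 2\mathbb Z\big).$$
Thus $U$ is shifted and then reflected at the faces of its cube. Let $\mathcal W_k$ be the set of these maps, and put $\mathcal W:=\bigcup_{k\ge k_0}\mathcal W_k$.

**The signal.** Fix a smooth function $\psi$ with $|\psi|\le1$, supported in $[1/8,7/8]^d$ and equal to $(x_1-1/2)^2$ on $[1/4,3/4]^d$. Each level has an unknown pattern $\tau$, and we put
$$\mu_k:=a\,\zeta_k\,\tau(j(U),Z)\,\psi(x(U)),\qquad \mu:=\sum_{k\ge k_0}\mu_k.$$

**The designs.** In the table, $n$ stands for $2^k$, both $1/h$ and $K$ are rounded up to integers, and $\kappa\in(0,1]$ is a small constant.

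| Design | $h$ | $a$ | $\theta$ | $\theta'$ | $K$ | $\mathcal S$ | $\tau$ | Exponent $\gamma$ |
|---|---|---|---|---|---|---|---|---|
| (a) | $n^{-2/(4r+d+v)}$ | $\kappa h^r$ | $1/32$ | $0$ | $h^{-v}$ | $\mathcal S_z$ | $\omega\,\sigma\,\tau_0$ | $\gamma_1$ |
| (b) | $n^{-1/d}$ | $\kappa h$ | $n^{\gamma_2-1/2}/h$ | $0$ | $M$ | $\mathcal S_u$ | in $\mathcal S_u$ | $\gamma_2$ |
| (c) | $n^{-1/D}$ | $\kappa h$ | $h^{r-1}$ | $n^{-1/v}/h$ | $h^{-rv}$ | $\mathcal S_z$ | in $\mathcal S_z$ | $\gamma_3$ |
| (d) | $n^{-1/D}$ | $\kappa h^r$ | $1/32$ | $n^{-1/v}/h$ | $M$ | $\{1\}$ | in $\mathcal S_u$ | $\gamma_3$ |

In design (a), $\omega\in\{0,1\}$, $\sigma\in\mathcal S_u$ and $\tau_0\in\mathcal S_z$. Design (c) is used when $D=rv+2$, and design (d) otherwise. Since $r>1$ and $D>v$, we can choose $k_0$ so that $\theta,\theta'\le1/32$ at every level and $|\mu|\le1/4$.

Conditionally on the other variables, $(Y,S)$ takes the value $(y,y')$ with probability $\{1+(y+y')\mu\}/4$ in design (a), and $(1+y\mu)/4$ in designs (b)–(d).

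**Lemma 3.1** *In each design, every $W(X)$ is uniform on $\mathcal I$, and Assumptions 1–5 hold for all patterns whenever $L\ge L_0(r,d,v)$.*

**Theorem 3.1** *In each design there are $\kappa,c>0$ such that, for $L\ge L_0$, every sequence of statistics satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(\|T_n-\Delta_n\|_{\mathcal A}>cn^{\gamma}\big)\ge\frac13.$$
*Moreover, there is a fixed $P\in\mathcal P$ with $\limsup_nP(\|T_n-\Delta_n\|_{\mathcal A}>cn^{\gamma})\ge1/3$.*

Theorem 2.2 and designs (c) and (d) match each other, with no logarithmic gap.

**Corollary 3.1** *Let $r>\max\{1,d/2\}$, $v\ge v_0$ and $L\ge L_0$. Under Assumptions 1–5, in the worst case over classes and distributions, the smallest attainable order in probability of $\|T_n-\Delta_n\|_{\mathcal A}$ is $n^{\gamma_3}$.*

**Remark 3.1** *The regressor densities are known and constant, so the failure is unrelated to trimming. In designs (b)–(d) the whole distribution of $X$ is known and $E[\phi|W]=0$. Thus the orthogonality condition in EJL's Remark 2.1 does not prevent the failure.*

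**Remark 3.2** *Design (a) also shows that $\Psi$ cannot be estimated in the norm $\|\cdot\|_{\mathcal A}$ faster than $n^{-4r/(4r+d+v)}$. This is the bound of Robins et al. (2009) with $d+v$ in place of $d$.*

## 4 Concluding Remarks

Under Assumptions 1–5, the entropy condition $v<1$ can be replaced by $v<v^*(r,d)$, and by no weaker condition on the exponent. The negative result covers EJL's statistic with any data-driven tuning. The positive result uses different statistics, which require the constants to be known and are not designed for fast computation.

The frontier is a worst case over classes, so particular classes may permit more. We have not treated unbounded outcomes or vanishing densities, nor found the exact order of the remainder when $r\le d/2$.

## Appendix A Main Proofs

We write $P_n$ for the empirical measure. If $f$ depends on the data, $Pf$ integrates over a fresh observation only. Nets have their centers in the set being covered, which affects only constants. The Lebesgue $L_2$ norm on $\mathcal I$ is $\|\cdot\|_{\mathcal I}$.

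We use two known inequalities. Part (i) below follows from Theorem 6.8 of Massart (2007). Part (ii) is Talagrand's inequality; see Massart (2000).

**Lemma A.1** *Let $\mathcal F$ be separable in the supremum norm, with $|f|\le b$ and $\|f\|_2\le\sigma$ for $f\in\mathcal F$. Put $\Xi:=\sup_{\mathcal F}|(P_n-P)f|$. The following hold with universal constants.*

*(i) If $1+\log N_{[\cdot]}(\varepsilon,\mathcal F,\|\cdot\|_2)\le H(\varepsilon)$, then*
$$E\,\Xi\lesssim\frac1{\sqrt n}\int_0^\sigma\sqrt{H(\varepsilon)\wedge n}\,d\varepsilon+\frac{(b+\sigma)H(\sigma)}n.$$

*(ii) With probability at least $1-e^{-x}$, $\ \Xi\lesssim E\,\Xi+\sigma\sqrt{x/n}+bx/n$.*

For $0<h\le1$ and $\mathcal U\subset\mathcal W$, let $\Xi(h,\mathcal U)$ be the supremum of $|(P_n-P)f|$ over the functions
$$f=e(W)\{R-g(W)\},\qquad e\in C^r_{2L},\quad \|e\|_{\mathcal I}\le h^r,\quad g\in C^r_L,\quad R\in\mathcal R,\quad W\in\mathcal U.$$

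**Lemma A.2** *Let $r>d/2$ and $v>2$, and put $q_n(h):=n^{-1/2}(h^{r-d/2}+h^{r/2})+n^{-1}(h^{-d}+h^{-r}+h^{-v})$. Then*
$$E\,\Xi(h,\mathcal V)\lesssim q_n(h)+n^{-1/2}h^{r-1}\delta_n^{1-v/2},\qquad E\,\Xi(h,\mathcal W)\lesssim q_n(h)+h^{r-1}n^{-1/v}.$$

**Proof of Lemma A.2:** On a cube $Q\subset\mathcal I$ of side $\ell$, Taylor's theorem and the equivalence of norms on polynomials give
$$\sup_Q(|e|+\ell|\nabla e|)\lesssim\Big(\ell^{-d}\int_Qe^2\Big)^{1/2}+\ell^r.$$
Taking $\ell=h^{2r/(2r+d)}$ gives $\|e\|_\infty\lesssim h^{r/2}$, because $2r>d$. Taking $\ell\asymp h$ and summing squares over a partition of $\mathcal I$ gives
$$\|e^*\|_{\mathcal I}\lesssim h^r,\qquad\text{where } e^*(w):=\sup_{w'\in\mathcal I:\,|w'-w|_\infty\le h}\{|e(w')|+h|\nabla e(w')|\}.$$

Fix $\varepsilon\le h^r$. Take sup-norm $\varepsilon$-nets for $e$ and $g$. Their log-cardinality is $\lesssim\varepsilon^{-d/r}$ by Theorem 2.7.1 of van der Vaart and Wellner (1996). Take also a $\delta$-net of $\mathcal U$ with $\delta=\varepsilon h^{1-r}\le h$, and brackets $[R_-,R_+]$ of size $\varepsilon h^{-r/2}$ for $\mathcal R$, with values in $[-1,1]$. Denoting net points by the subscript zero,
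$$|f-e_0(W_0)\{R_--g_0(W_0)\}|\lesssim\varepsilon+(\delta/h)\,e_0^*(W_0)+h^{r/2}(R_+-R_-).$$
By Assumption 3 the right side has $L_2(P)$ norm $\lesssim\varepsilon$. Hence the bracketing entropy at scale $C\varepsilon$ is at most a constant times
$$\varepsilon^{-d/r}+(h^{r/2}/\varepsilon)^{v_\phi}+\log N(\varepsilon h^{1-r},\mathcal U,\|\cdot\|_\infty).$$

Apply Lemma A.1(i) with $\sigma=Ch^r$. The first two entropy terms and the term involving $H(\sigma)$ contribute $\lesssim q_n(h)$. The third contributes at most a constant times
$$n^{-1/2}h^{r-1}\int_0^\infty\sqrt{\delta^{-v}\wedge A}\,d\delta\lesssim n^{-1/2}h^{r-1}A^{1/2-1/v},$$
where $A=\delta_n^{-v}$ for $\mathcal V$ and $A=n$ for $\mathcal W$. *Q.E.D.*

**Proof of Theorem 2.2:** Let $h=tn^{-1/D}$ for a fixed $t\ge1$. The number $D$ is at least each of $2r+d$, $3r$ and $rv+2$. It is also at least $2r+v$, since $rv+2-2r-v=(r-1)(v-2)$. Comparing each term of Lemma A.2 with $h^{2r}$ therefore gives
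$$q_n(h)+E\,\Xi(h,\mathcal V)\lesssim h^{2r}/t.$$

Suppose that $\|\widehat m_{R,V}-m_{R,V}\|_{\mathcal I}>h^r$ for some $R\in\mathcal R$ and $V\in\mathcal V$. Shrink this difference by a scalar to a function $e$ with $\|e\|_{\mathcal I}=h^r$. By convexity, as in van de Geer (2002), $m_{R,V}+e$ fits the sample at least as well as $m_{R,V}$. This says that $P_nf\ge0$ for
$$f=e(V)\{R-m_{R,V}(V)-e(V)/2\}.$$
On the other hand, $Pf=-Pe^2(V)/2\le-h^{2r}/(2L)$. Since $m_{R,V}+e/2\in C^r_L$, we get $\Xi(h,\mathcal V)\ge h^{2r}/(2L)$. By Markov's inequality, this has probability $\lesssim1/t$.

Outside that event, Assumption 4(ii) shows that all the errors $e_R:=\widehat m_{R,V}-m_{R,W}$ satisfy $\|e_R\|_{\mathcal I}\le(L+1)h^r$. With every function evaluated at $W$,
$$n^{-1/2}(T_n-\Delta_n)=-P_n\big[e_Y(\phi-m_{\phi,W}-e_\phi/2)+e_\phi(Y-m_{Y,W}-e_Y/2)\big].$$
With $P$ in place of $P_n$, the right side equals $P[e_Ye_\phi]=O(h^{2r})$. The difference between the two versions is at most $2\Xi((L+1)^{1/r}h,\mathcal W)$. As $t$ is arbitrary, Lemma A.2 gives
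$$n^{-1/2}\|T_n-\Delta_n\|_{\mathcal A}=O_P\big(n^{-2r/D}+n^{-(r-1)/D-1/v}\big).$$
The second term dominates because (4) implies $(r+1)v>D$.

For the last assertion, note that the inequalities in (4) are strict and persist as $v$ increases. It suffices to check them at $v^*$. Let $v_1$ and $v_2$ be the two terms in the last line of (2). They are the positive solutions of
$$\frac1{v_1}+\frac{r-1}{2r+d}=\frac12,\qquad \frac1{v_2}+\frac{r-1}{rv_2+2}=\frac12.\tag{A-1}$$
Hence both exceed two, and $v_2\le v_1$ if and only if $2r+d\le rv_2+2$. In either case, at $v=v^*$ we have
$$D\ge rv_2+2=2r+2\sqrt{r^2-r+1}>3r.$$
If $v^*=v_2$, then $(r+1)v^*>rv_2+2\ge2r+d$. If $v^*=v_1$, then $(r+1)v^*>2r+d$ because $2r>d$. *Q.E.D.*

**Proof of Lemma 3.1:** Let $F(u):=\operatorname{dist}(u,2\mathbb Z)$. It is even, 2-periodic and 1-Lipschitz. For every integrable $g$ and every $y$,
$$\int_0^1\{g(F(u+y))+g(F(u-y))\}\,du=\int_{-1}^1g(F(u+y))\,du=2\int_0^1g.$$
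Given $(j(U),Z,Z')$, the shift is symmetric and independent of $x(U)$. Hence $W_{s,t}(X)$ is uniform.

Let $W=W_{s,t}\in\mathcal W_k$. For $l\ne k$ we have $E[\mu_l|W]=0$, because $\mu_l$ contains the independent sign $\zeta_l$. No reflection occurs on the support of $\psi$. Moreover, $\zeta_ks$ and $\zeta'_kt$ are independent fair signs given $(U,Z,Z')$. A change of variables now gives
$$m_{Y,W}(w)=a\,\langle\tau,s\rangle_{j(w)}\,\psi^*(x(w)),\tag{A-2}$$
where, with $\mathbf e_1$ the first unit vector,
$$\langle\tau,s\rangle_j:=\int_0^1\tau(j,z)s(j,z)\,dz,\qquad \psi^*(x):=E\big[\zeta_k\psi\big(x-(\zeta_k\theta+\zeta_k'\theta')\mathbf e_1\big)\big].$$
The function $\psi^*$ is supported in $[1/16,15/16]^d$. It is $O(\theta)$, as is each of its derivatives, and
$$\psi^*(x)=-2\theta(x_1-1/2)\quad\text{on }[5/16,11/16]^d.\tag{A-3}$$
In design (a) we have $m_{\phi,W}=m_{Y,W}$, and in the others $m_{\phi,W}=0$. Every design has $a\theta\lesssim h^r$, which gives Assumption 4(i).

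For Assumption 4(ii), note that $a\le h$, so $\|m_{Y,W}\|_\infty\lesssim\theta h$. There are three cases.

- Two maps at the same level with the same $s$ have the same regression function.
- Two maps at the same level with different $s$ are at distance at least $2\theta h$. To see this, put $U$ at the center of a cube, take $(j,Z)$ where the two functions $s$ differ, and choose $\zeta'_k$ so that the two parts of the shift difference do not cancel.
- For maps at different levels, flipping $\zeta_k$ at the center of a level-$k$ cube moves the level-$k$ map by $2\theta h$ and leaves the other unchanged. Their distance is therefore at least the larger of their two values of $\theta h$.

For Assumption 2, every design has $\log|\mathcal S|\lesssim(\theta h)^{-v}$, and $\log|\mathcal T|\le(\theta'h)^{-v}$ when $\theta'>0$. To cover $\mathcal W_k$ at scale $\varepsilon$, delete the $s$-shift if $\theta h\le\varepsilon/2$ and the $t$-shift if $\theta'h\le\varepsilon/2$. At most $\exp(C\varepsilon^{-v})$ maps remain. The single map $U$ covers all levels with $h\le\varepsilon$, and there are $O(1+\log(1/\varepsilon))$ other levels. Assumptions 1 and 5 are immediate. *Q.E.D.*

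**Proof of Theorem 3.1:** Let $\pi$ be the prior under which all unknown signs, and the variables $\omega$, are independent and uniform across all levels. We show that
$$\liminf_n\int P\big(\|T_n-\Delta_n\|_{\mathcal A}>cn^\gamma\big)\,d\pi(P)\ge1/3.\tag{A-4}$$
The first assertion follows at once. The second follows from the reverse Fatou lemma, a device used for individual lower bounds by Antos, Györfi and Kohler (2000).

Let $2^k\le n<2^{k+1}$, and condition on the patterns at all other levels. Put $\bar\mu:=\mu-\mu_k$, and let $Q$ be the distribution with $\bar\mu$ in place of $\mu$. All bounds below are uniform in $\bar\mu$. By (A-2), the restriction of $\Delta_n$ to $\mathcal W_k$ depends only on the sample and the level-$k$ pattern $\tau$. We denote it by $\Delta^\tau$.

*Design (a).* We use a second moment bound for a mixture, as in Robins et al. (2009). Take two patterns with $\omega=1$, having signals $\mu_k,\mu_k'$ and distributions $P,P'$. Then
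$$Q\Big[\frac{dP}{dQ}\frac{dP'}{dQ}\Big]=1+E\Big[\frac{2\mu_k\mu_k'}{1-4\bar\mu^2}\Big]=1+a^2\sum_{j\le M}\sum_{l\le K}w_{jl}\,\sigma_j\sigma_j'\,\tau_{0l}\tau_{0l}',$$
where $0\le w_{jl}\le3/(MK)$. Let $\chi^2$ be the chi-square divergence from $Q^n$ of the mixture of the $P^n$ given $\omega=1$.

Use $1+x\le e^x$. Mixed moments of independent signs are nonnegative, so raising each $w_{jl}$ to its upper bound can only increase the expected exponential. For the same reason the signs may be replaced by standard normal variables. Therefore
$$1+\chi^2\le E\exp\Big(\frac{3na^2}{MK}\sum_j\sigma_j\sum_l\tau_{0l}\Big)\le\Big(1-\frac{9n^2a^4}{MK}\Big)^{-1/2}.$$
Here $n^2a^4/(MK)\lesssim\kappa^4$. For small $\kappa$ the total variation distance is at most $1/4$, so every test of $\omega$ errs with probability at least $3/8$.

Put $\Delta^0:=n^{-1/2}\sum_iY_iS_i$. If $\omega=0$, then $\Delta^\tau=\Delta^0$ on $\mathcal W_k$. If $\omega=1$, take $s=\tau_0$ and write $m=m_{Y,W}$. Then
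$$\Delta^\tau(W)-\Delta^0=n^{-1/2}\sum_i\{m^2(W_i)-(Y_i+S_i)m(W_i)\}.$$
This has mean $-A_n$, where $A_n:=\sqrt n\,a^2\|\psi^*\|^2_{\mathcal I}\asymp\kappa^2 n^{\gamma_1}$. Its variance is $O(a^2)=o(A_n^2)$, because $na^2\to\infty$.

Declare $\omega=1$ when $\max_{\mathcal W_k}|T_n-\Delta^0|>A_n/4$. Up to an event of probability $o(1)$, this test is correct whenever $\|T_n-\Delta_n\|_{\mathcal A}\le A_n/4$. This proves (A-4). Remark 3.2 follows in the same way, since $\max_{\mathcal W_k}|\Psi|=\omega A_n/\sqrt n$.

*Designs (b)–(d): separation.* Here $\tau$ consists of $K$ signs, and the distribution of $X$ depends on neither $\tau$ nor $\kappa$. We claim that there is an event $\mathcal E$, determined by $X_1,\dots,X_n$ and of probability tending to one, on which some set $\mathcal J\subset\{1,\dots,K\}$ with $|\mathcal J|\ge c_1K$ satisfies
$$\#\{l\in\mathcal J:\tau_l\ne\tau_l'\}\ge|\mathcal J|/4\quad\Longrightarrow\quad\max_{\mathcal W_k}|\Delta^\tau-\Delta^{\tau'}|>2cn^\gamma.\tag{A-5}$$
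The constant $c_1>0$ does not depend on $\kappa$.

Call observation $i$ *central* if $x(U_i)\in[9/16,5/8]^d$, and put $j_i:=j(U_i)$. By (A-2) and (A-3), a central observation contributes
$$\frac{2a\theta S_i}{\sqrt n}\,\langle\tau-\tau',s\rangle_{j_i}\big\{x_1(U_i)-\tfrac12+\zeta_{ki}\theta s(j_i,Z_i)+\zeta'_{ki}\theta't(Z_i')\big\}\tag{A-6}$$
to $(\Delta^\tau-\Delta^{\tau'})(W_{s,t})$.

The *bins* are the $M$ cubes in design (b), and the $2^k$ intervals for $Z'$ in designs (c) and (d). In both cases there are $\asymp n$ equally likely bins. Call an observation *isolated* if it is central and alone in its bin. The number of isolated observations has mean $\gtrsim n$, and it changes by at most two when one observation is replaced. By the Efron–Stein inequality, it exceeds $c_0n$ with probability tending to one, for some $c_0>0$.

Each bin has its own switch, namely $s_j$ in (b) and $t_l$ in (c) and (d). The difference $\Delta^\tau-\Delta^{\tau'}$ is a sum over bins, and each term depends on just one of these switches. Its maximal absolute value is therefore at least half the sum of the absolute changes caused by flipping each switch.

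In design (b), let $\mathcal J$ be the set of cubes that contain an isolated observation. If $j\in\mathcal J$ and $\tau_j\ne\tau_j'$, flipping $s_j$ changes (A-6) by
$$8a\theta\,|x_1(U_i)-\tfrac12|/\sqrt n\ \ge\ a\theta/(2\sqrt n).$$
The total is $\gtrsim\sqrt n\,a\theta\asymp\kappa n^{\gamma_2}$.

In designs (c) and (d), flipping the switch of an isolated observation changes (A-6) by $4a\theta\theta'|\langle\tau-\tau',s\rangle_{j_i}|/\sqrt n$.

- In (c), take $\mathcal J=\{1,\dots,K\}$ and $s=\tau$. Then $\langle\tau-\tau',s\rangle_j\ge1/2$ for every cube $j$.
- In (d), $n/M$ grows like a power of $n$. By Chernoff's bound, all cubes contain at most $2n/M$ observations with probability tending to one. Let $\mathcal J$ be the set of cubes with at least $c_0n/(2M)$ isolated observations. Then $|\mathcal J|\ge c_0M/4$, and $|\langle\tau-\tau',1\rangle_j|=2$ whenever $\tau_j\ne\tau_j'$.

In both cases the total is $\gtrsim\sqrt n\,a\theta\theta'\asymp\kappa n^{\gamma_3}$. This proves (A-5).

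*Designs (b)–(d): information.* We use the small-ball form of Fano's argument; see Chen, Guntuboyina and Zhang (2016). Let $\mathbb P$ be the joint law of $\tau$ and the sample. Let $\mathbb Q$ be the law under which $\tau$ is uniform and the sample is drawn independently from $Q^n$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le nE[\mu_k^2/(1-\bar\mu^2)]\le2na^2\lesssim\kappa^2K.$$

Let $\mathcal G$ be the event that $\mathcal E$ holds and $\max_{\mathcal W_k}|T_n-\Delta^\tau|\le cn^\gamma$. For a given sample, (A-5) shows that any two patterns compatible with $\mathcal G$ differ in fewer than $|\mathcal J|/4$ coordinates of $\mathcal J$. Hoeffding's inequality gives $\mathbb Q(\mathcal G)\le\exp(-c_1K/8)$. By the data processing inequality,
$$\mathbb P(\mathcal G)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log\{1/\mathbb Q(\mathcal G)\}}\lesssim\kappa^2+\frac1K.$$
For small $\kappa$ and large $n$ we get $\mathbb P(\mathcal G)\le1/2$, which proves (A-4). *Q.E.D.*

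**Proof of Theorem 2.1:** By (A-1), $\gamma_3<0$ if and only if $v<\min\{v_1,v_2\}$.

For part (i) with $r\le d/2$, apply Theorem 2.3. For $r>d/2$, Assumption 2 remains true when $v$ is increased, so apply Theorem 2.2 with the exponent $\max\{v,v_0\}<v^*$.

For part (ii), suppose that $v\ge v^*$. If $r>d/2$, then $\gamma_3\ge0$. If $r\le d/2$, then either $v\ge4r-d$ and $\gamma_1\ge0$, or $v\ge2$ and $\gamma_2\ge0$. Apply Lemma 3.1 and Theorem 3.1 to the corresponding design. *Q.E.D.*

## Appendix B The Case of Low Smoothness

This appendix proves Theorem 2.3. We write $a\preceq b$ for $a\le C(\log n)^Cb$. All constants are uniform over $\mathcal P$.

Put $H(\varepsilon):=(\Lambda/\varepsilon)^v+\varepsilon^{-v_\phi}$ and $H_0:=H(h^r)$. We choose $\nu>1/(4r)$ so that, for some $c>0$,
$$\sqrt n\,h^{2r}+\rho h^{-v/2}+H_0/\sqrt n\lesssim n^{-c}.\tag{B-1}$$
To see that this is possible, consider $\nu=1/(4r)$. There $\sqrt n\asymp h^{-2r}$, $\rho h^{-v/2}\asymp h^{(4r-d-v)/2}$ and $\Lambda\lesssim h^{v/2-1}$. Since $v(r+1-v/2)<2r$ and $v_\phi<2$, the last two terms of (B-1) are bounded by negative powers of $n$. This persists under a small increase in $\nu$, which makes the first term a negative power as well. Because $r\le d/2$, we also have $h^r\ll n^{-1/4}\ll\rho$.

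**Batch zero.** By Assumption 5 and Lemma A.1(i), the empirical and population values of $\|\phi-\phi'\|_2^2$ differ by $O_P(n^{-1/2}\log n)=o_P(\varepsilon_n^2)$, uniformly in $\phi$ and $\phi'$. Hence, with probability tending to one, $\Phi_0$ is $\varepsilon_n/2$-separated in $L_2(P)$, and
$$\sup_\phi\|\phi-\phi^\circ\|_2\le2\varepsilon_n,\qquad \log|\Phi_0|+\log|\mathcal V|\lesssim H_0.$$
From now on we condition on such a batch.

**Splines.** For a coefficient vector, put $\|\beta\|:=h^{d/2}|\beta|_2$. We use the following standard facts (Schumaker, 2007, Chapters 4, 6 and 12).

- The $B_l$ are nonnegative, sum to one, and are $C/h$-Lipschitz. They satisfy $\int B_l\le h^d$, and their supports have side $O(h)$ and bounded overlap.
- $\|B^\top\beta\|_{\mathcal I}\asymp\|\beta\|$.
- Each $g\in C^r_L$ has an approximant $B^\top\beta^*$ with bounded coefficients, bounded gradient, and uniform error $O(h^r)$.

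Let $Q_l$ be the $h$-neighborhood of the support of $B_l$. If $\|W-W'\|_\infty\le\delta\le h$, then
$$B_l(W)\le\mathbb I(W'\in Q_l),\qquad|B_l(W)-B_l(W')|\lesssim(\delta/h)\,\mathbb I(W'\in Q_l).\tag{B-2}$$
Bounded overlap, Assumption 3 and the Cauchy–Schwarz inequality give
$$\Big\|\sum_l|\beta_l|\,\mathbb I(W\in Q_l)\Big\|_2\lesssim\|\beta\|,\qquad\big\|\big(h^{-d}P[\mathbb I(W\in Q_l)|g|]\big)_l\big\|\lesssim\|g\|_2.\tag{B-3}$$
Let $G_W:=h^{-d}P[B(W)B(W)^\top]$ and $\delta:=\|W-W'\|_\infty$. It follows that
$$\|\{B(W)-B(W')\}^\top\beta\|_2\lesssim(\delta/h)\|\beta\|,\qquad\|G_W-G_{W'}\|_{op}\lesssim\delta/h.\tag{B-4}$$
For $\delta>h$ these bounds follow from the triangle inequality.

The eigenvalues of $\lambda G_V$ are bounded away from zero and are at most $1/2$. Thus $\Gamma_V:=\mathrm{Id}-\lambda G_V$ has operator norm at most some $q_0<1$. Fix $q\in(q_0,1)$. A product of $j$ matrices with the band structure of $G_V$ and norms at most $q$ has $O((1+j)^d)$ nonzero entries in each row and column. Hence
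$$\text{its absolute row and column sums are }\lesssim(1+j)^{d/2}q^j.\tag{B-5}$$

Define $\beta_{R,V}:=G_V^{-1}h^{-d}P[B(V)R]$ and $\bar m_{R,V}:=B^\top\beta_{R,V}$. By (B-5), $G_V^{-1}=\lambda\sum_j\Gamma_V^j$ has bounded absolute row sums. If $B^\top\beta^*$ approximates $m_{R,V}$, then
$$\beta_{R,V}-\beta^*=G_V^{-1}h^{-d}P\big[B(V)\,(m_{R,V}-B^\top\beta^*)(V)\big]$$
has entries of order $h^r$. Consequently
$$\|\bar m_{R,V}-m_{R,V}\|_\infty\lesssim h^r,\qquad\|\nabla\bar m_{R,V}\|_\infty\lesssim1,\qquad|\beta_{R,V}|_\infty\lesssim1.\tag{B-6}$$

**Regular families.** Put $\mathsf d(\alpha,\alpha'):=\Lambda\|W-W'\|_\infty+\|\phi-\phi'\|_2$, so that $\log N(\varepsilon,\mathcal A,\mathsf d)\lesssim H(\varepsilon)$. Call a family $\{f_\alpha:\alpha\in\mathcal A\}$ *regular* if

- (R1) $\|f_\alpha\|_\infty\preceq1$;
- (R2) $\|f_\alpha-f_{\alpha'}\|_2\preceq\mathsf d(\alpha,\alpha')+n^{-1/4}$;
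- (R3) $\log N_{[\cdot]}(\varepsilon,\{f_\alpha\},\|\cdot\|_2)\preceq H_0+H(\varepsilon)$ for $0<\varepsilon\le1$.

Call it *small* if, in addition, $\|f_\alpha\|_2\preceq\rho$. Sums and products of two regular families are regular, and the product of a small family with a regular one is small. Since $\Lambda\delta_n\le n^{-1/4}$, replacing $f_{(W,\phi)}$ by $f_{(V(W),\phi)}$ preserves regularity.

The families $Y$, $\phi$ and $\phi^\circ$ are regular. So is $m_{R,W}(W)$ for $R=Y$ and $R=\phi$. Indeed, (R2) follows from Assumption 4 and conditional Jensen. For (R3), use the brackets $E[R_\pm|W_0]\pm C\varepsilon$, where $W_0$ ranges over an $\varepsilon$-net of $\mathcal W$ and $[R_-,R_+]$ over $\varepsilon$-brackets.

The biases $b_R:=\bar m_{R^\circ,V}(W)-m_{R,W}(W)$ satisfy
$$\|b_Y\|_2\lesssim h^r,\qquad\|b_\phi\|_2\lesssim\varepsilon_n,\tag{B-7}$$
and they form small families. Condition (R2) follows from (B-7). Condition (R3) holds because there are at most $\exp(CH_0)$ functions $\bar m_{R^\circ,V}$, all uniformly Lipschitz by (B-6).

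**Lemma B.1** *Let $\{f_\alpha\}$ be a nonrandom small family, and let $P'$ be the empirical measure of a batch or of a half sample. Then $\sqrt n\,E\sup_\alpha|(P'-P)f_\alpha|\preceq n^{-c'}$ for some $c'>0$.*

**Proof of Lemma B.1:** Let $t_j:=2^{-j}\rho$, and let $j^*$ be the first index with $t_j\le n^{-1/4}$. Let $\alpha_j$ approximate $\alpha$ in a $t_j$-net for $\mathsf d$, and write
$$f_\alpha=f_{\alpha_0}+\sum_{j=1}^{j^*}(f_{\alpha_j}-f_{\alpha_{j-1}})+(f_\alpha-f_{\alpha_{j^*}}).$$
The term at scale $t_j$ has norm $\preceq t_j$ and ranges over at most $\exp(CH(t_j))$ functions, where $H(t_j)\le H_0$. By Lemma A.1(i), it contributes $\preceq t_j\sqrt{H(t_j)}+H_0/\sqrt n$. Since $v,v_\phi<2$,
$$t_j\sqrt{H(t_j)}\le\rho\sqrt{H(\rho)}\lesssim\rho^{1-v/2}+\rho h^{-v/2}+\rho^{1-v_\phi/2}.$$
The final term has norm $\preceq n^{-1/4}$ and satisfies (R3). By Lemma A.1(i), it contributes $\preceq n^{-1/4}\sqrt{H_0}+H_0/\sqrt n$. Now use (B-1) and $j^*\lesssim\log n$. *Q.E.D.*

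Let $e_k:=\widehat\beta_k-\beta_{R^\circ,V}$, and define the noise $\eta_R^{(k)}:=B(W)^\top e_k$.

**Lemma B.2** *Each of the $4J$ fitting batches can be classified as good or bad from its own observations, given batch zero, so that all are good with probability tending to one. If $J\le k\le2J$ and the first $k$ batches assigned to $R$ are good, then the family $\eta_R^{(k)}$ is small.*

**Proof of Lemma B.2:** *Gram matrices.* Let $\widehat G_{k,V}:=h^{-d}P_k[B(V)B(V)^\top]$. The functions $B_l(W)B_{l'}(W)$ have norm $\lesssim h^{d/2}$. By (B-2), their bracketing entropy is $\lesssim\log n+(h^{d/2-1}/\varepsilon)^v$ for $\varepsilon\lesssim h^{d/2}$. Lemma A.1(i) gives
$$E\max_{V,l,l'}|(\widehat G_{k,V}-G_V)_{ll'}|\preceq\rho h^{-v/2}\lesssim n^{-c}.$$
Our first requirement for a good batch is that this maximum be at most $n^{-c/2}$. For large $n$ it implies that $\widehat\Gamma_{k,V}:=\mathrm{Id}-\lambda\widehat G_{k,V}$ has norm at most $q$. Since the splines sum to one, it also implies $P_k(V\in Q_l)\lesssim h^d$. By (B-2),
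$$\|\widehat\Gamma_{k,V}-\widehat\Gamma_{k,V'}\|_{op}\lesssim\|V-V'\|_\infty/h.\tag{B-8}$$

*Scores.* For $R\in\{Y\}\cup\Phi_0$, put $A_{R,V}:=B(V)\{R-\bar m_{R,V}(V)\}$, which has mean zero, and $\xi_k(R,V):=h^{-d}P_kA_{R,V}$. Our second requirement is that, for all such $R,R'$ and all $V,V'\in\mathcal V$,
$$\begin{aligned}\|\xi_k(R,V)\|&\preceq\rho,\\ \|\xi_k(R,V)-\xi_k(R',V')\|&\preceq(\rho/h)\|V-V'\|_\infty+\|R-R'\|_2+n^{-1/4}.\end{aligned}\tag{B-9}$$

To see that this holds with high probability, let $A$ be one of the vectors $A_{R,V}$ or a difference of two, and put $\xi:=h^{-d}P_kA$. Then $E\|\xi\|\preceq\rho\,(P|A|_2^2)^{1/2}$, and $P|A|_2^2\lesssim1$. For a difference, Assumption 4 and (B-6) give
$$(P|A|_2^2)^{1/2}\lesssim\|V-V'\|_\infty/h+\|R-R'\|_2+h^r.$$

Under the first requirement, $|\xi|_\infty\le C_1$. Define
$$\Xi:=\sup\{|P_kA^\top z|:\ \|z\|\le1,\ |z|_\infty\le C_1n^{1/4}\}.$$
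We always have $\Xi\le\|\xi\|$. If $|\xi|_\infty\le C_1$ and $\|\xi\|\ge n^{-1/4}$, then $z=\xi/\|\xi\|$ is admissible, and so $\|\xi\|=\Xi$.

The functions $A^\top z$ have bounded variance and supremum norm $\lesssim n^{1/4}$. Lemma A.1(ii) with $x=\sqrt n$ gives $\Xi\preceq E\|\xi\|+n^{-1/4}$, except with probability $e^{-\sqrt n}$. There are at most $\exp(CH_0)=\exp(o(\sqrt n))$ choices of $A$. A union bound proves that all batches are good with probability tending to one.

*The recursion.* By (5),
$$e_k=\lambda\sum_{j\le k}\widehat\Gamma_{k,V}\cdots\widehat\Gamma_{j+1,V}\,\xi_j(R^\circ,V)-\widehat\Gamma_{k,V}\cdots\widehat\Gamma_{1,V}\,\beta_{R^\circ,V}.$$
For $k\ge J$ the last term has Euclidean norm $O(n^{-2})$. By (B-5), $|e_k|_\infty\preceq1$. Telescoping the matrix products and using (B-8) shows that $e_k$ satisfies both bounds in (B-9). Together with (B-3) and (B-4), this gives (R1), (R2) and the norm bound for $\eta_R^{(k)}$.

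For (R3), fix one of the at most $\exp(CH_0)$ vectors $e_k$, and cover $\mathcal W$ at scale $\min\{h,h\varepsilon/\rho\}$. By (B-2) and (B-3), this produces brackets of size $\preceq\varepsilon$. The logarithm of their total number is $\lesssim H_0+H(\varepsilon)$, because $h^{-v}\le H_0$. *Q.E.D.*

**Lemma B.3** *Let $\{F_\alpha\}$ be small, and put $c_\alpha:=h^{-d}P[B(W)F_\alpha]$. Then $F^{[j]}_\alpha:=B(V)^\top\Gamma_V^jc_\alpha$ is small, uniformly in $0\le j\le J$.*

**Proof of Lemma B.3:** We have $|c_\alpha|_\infty\preceq1$, and $\|c_\alpha\|\preceq\rho$ by (B-3). With (B-5), this gives (R1) and the norm bound. If $\|W-W'\|_\infty\le\delta\le h$, then (B-2) gives
$$|(c_\alpha-c_{\alpha'})_l|\lesssim h^{-d}P\big[\mathbb I(W'\in Q_l)\{|F_\alpha-F_{\alpha'}|+(\delta/h)|F_{\alpha'}|\}\big].\tag{B-10}$$
By (B-3), $\|c_\alpha-c_{\alpha'}\|\preceq\mathsf d(\alpha,\alpha')+n^{-1/4}$. The same bound is trivial when $\|W-W'\|_\infty>h$. Combining it with (B-4) and $\|\Gamma_V^j-\Gamma_{V'}^j\|_{op}\lesssim j\|V-V'\|_\infty/h$ gives (R2).

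For (R3), partition $\mathcal A$ into sets on which $V$ is constant, the maps $W$ are within $\min\{h,h\varepsilon/\rho\}$ of each other, and the $F_\alpha$ lie in one $\varepsilon$-bracket. The logarithm of the number of sets is $\preceq H_0+H(\varepsilon)$.

Fix $\alpha'$ in one such set, and bound $|F_\alpha-F_{\alpha'}|$ in (B-10) by the width of the bracket. This yields a single vector $u$, with $\|u\|\preceq\varepsilon$, that dominates $|c_\alpha-c_{\alpha'}|$ coordinatewise throughout the set. Hence
$$|F_\alpha^{[j]}-F_{\alpha'}^{[j]}|\le B(V)^\top|\Gamma_V^j|\,u,$$
where the matrix absolute value is entrywise. By (B-5), the right side has norm $\preceq\varepsilon$. *Q.E.D.*

**Proof of Theorem 2.3:** It suffices to treat one half of the sample, with empirical measure $P'$. Put
$$F_R:=\widehat m_{R,V}(W)-m_{R,W}(W)=\eta_R^{(2J)}+b_R.$$
The summands of (3) and (1) differ by
$$f_\alpha=-F_Y\{\phi-m_{\phi,W}(W)\}-F_\phi\{Y-m_{Y,W}(W)\}+F_YF_\phi.$$
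When all batches are good, this family is small. Lemma B.1, applied conditionally on the other half, controls $\sqrt n\sup_\alpha|(P'-P)f_\alpha|$.

Since $F_Y$ and $F_\phi$ are functions of $W$,
$$Pf_\alpha=P[\eta_Y^{(2J)}F_\phi]+P[\eta_\phi^{(2J)}b_Y]+P[b_Yb_\phi].$$
By (B-7) and (B-1), $\sqrt n\,|P[b_Yb_\phi]|\preceq n^{-c/2}$.

Each of the other two terms has the form $P[\eta_R^{(2J)}F_\alpha]=h^dc_\alpha^\top e_{2J}$. The family $F_\alpha$ does not depend on the batches assigned to $R$, and it is small when the other batches are good. Rewrite (5) as
$$e_k=\Gamma_Ve_{k-1}+\lambda h^{-d}(P_k-P)\big[B(V)\{R^\circ-B(V)^\top\widehat\beta_{k-1}\}\big].$$
Iterating from $k=J$ and using the symmetry of $\Gamma_V$ gives
$$P[\eta_R^{(2J)}F_\alpha]=h^dc_\alpha^\top\Gamma_V^Je_J+\lambda\sum_{k=J+1}^{2J}(P_k-P)\big[F_\alpha^{[2J-k]}\{R^\circ-B(V)^\top\widehat\beta_{k-1}\}\big].$$
The first term is $O(n^{-2})$ when all batches are good.

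The $k$-th integrand does not depend on the $k$-th batch assigned to $R$. Suppose that the batches on which it does depend are good. Its first factor is then small by Lemma B.3. Its second factor is regular by Lemma B.2, since it is the family $R^\circ-m_{R,W}(W)-b_R-\eta_R^{(k-1)}$ evaluated at $(V,\phi)$. Hence the integrand is small, and Lemma B.1 applies conditionally on those batches.

Summing the $J$ bounds and applying Markov's inequality shows that $\sqrt n\sup_\alpha|Pf_\alpha|$ is bounded in probability by a negative power of $n$. *Q.E.D.*
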